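# The Log-Likelihood Exponent of Locally Weighted Full Covariance Gaussians Near a Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much test log-likelihood the normalized locally weighted Gaussian estimator of Vincent and Bengio can gain from a manifold. The $n$ data points lie on a smooth embedded $m$-dimensional cube in $\mathbf R^d$, with $d$ fixed, up to Gaussian noise of size $n^{-b/m}$, $b>1$. With the best hyper-parameters in a polynomial range, the expected log-likelihood is $(\Lambda+o(1))\log n$, where $\Lambda$ is explicit and involves the osculating spaces of every order below $b$. On generic manifolds, no mixture of $n^{1+o(1)}$ log-concave densities has a larger exponent, even one designed from the true density. The gap between $\Lambda$ and the exponent of the true density is bounded independently of $d$, whereas for Parzen windows it grows linearly with $d$.

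## 1 Introduction

Vincent and Bengio [14] estimate a density at $x$ by fitting a full covariance Gaussian to the data, weighted by their proximity to $x$. They give a pointwise consistency theorem for a fixed density. They also observe that, once normalized, their estimator has a higher test log-likelihood than Parzen windows on a noisy spiral. The theorem does not explain this gain, because in its limit the local covariance becomes spherical. We ask how large the gain can be when the data stay thinner than the neighborhoods.

The usual picture of a local Gaussian is a flat disc. On a neighborhood of size $h$, it has width $h$ along the manifold and thickness $h^2$ across it. This picture understates what a *full* covariance does. An arc of a generic curve in $\mathbf R^d$ has principal widths $h,h^2,\dots,h^d$. We show that the estimator profits from each of these scales down to the noise level, and that it gains nothing more.

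Let the noise have size $n^{-b/m}$ with $b>1$. Let $e_j$ be the lowest order at which the derivatives of the manifold span $j$ dimensions, and put
$$\Lambda=\frac1m\,E\sum_{j=m+1}^d\min(e_j,b).$$

- On every smooth embedded cube, the estimator attains log-likelihood $\Lambda\log n-O(\log\log n)$ (Theorem 1).
- No number of neighbors, and no width factor or regularizer in a polynomial range, improves the constant $\Lambda$ (Theorem 2).
- On generic manifolds, neither does any mixture of $n^{1+o(1)}$ densities with convex level sets (Theorem 3).
- Over Hölder classes, the estimator's exponent is within a constant independent of $d$ of the minimax exponent (Theorem 4).

For a generic curve and $b\ge d$, we get $\Lambda=d(d+1)/2-1$. Parzen windows get at most $d-1$.

Earlier analyses of local Gaussian fitting [9, 6, 13] keep the density fixed. The closest statistical work is that of Berenfeld, Rosa and Rousseau [3], who obtain convergence rates for Gaussian mixtures near a manifold whose thickness does not shrink too quickly. Our bounds match at every polynomial thickness below the sample spacing. They also show that, with $n^{1+o(1)}$ components, some restriction of that kind is unavoidable. We know of no earlier determination of these likelihood exponents. For estimating the manifold itself, see [1].

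The geometric ideas have a history. The hierarchy of local principal widths of a curve is studied in [2]. The volume of a convex set that holds a given share of a submanifold is the subject of the affine curvature condition of Oberlin [12] and Gressman [7]. Our notion of nondegeneracy and the construction in Lemma 4 follow [7]. Lemma 5 is a variant of Gressman's inequality, which we derive by Yomdin's method [17].

## 2 The Estimator and the Data Model

Let $D=\{x_1,\dots,x_n\}\subset\mathbf R^d$, and let $r_k(x)$ be the distance from $x$ to its $k^{th}$ neighbor in $D$. For hyper-parameters $k,\alpha,\gamma$, set
$$H_i(x)=\frac{|x-x_i|^2}{2\alpha^2r_k(x)^2},\qquad w_i(x)=\frac{e^{-H_i(x)}}{\sum_le^{-H_l(x)}},$$
$$\mu(x)=\sum_iw_i(x)x_i,\qquad C(x)=\sum_iw_i(x)(x_i-\mu(x))(x_i-\mu(x))'+\gamma^2I.$$
The estimator of [14], normalized by its integral as in the experiments there, is
$$f^{WN}=\frac gZ,\qquad g(x)=\mathcal N(x;\mu(x),C(x)),\qquad Z=\int_{\mathbf R^d}g.$$

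Fix $1\le m<d$ and $b>1$. The test point is
$$X=\Phi(T)+\tau\xi,\qquad \tau=n^{-b/m},$$
with $T\in[0,1]^m$ and an independent standard normal $\xi\in\mathbf R^d$. The training points $x_i=\Phi(T_i)+\tau\xi_i$ are independent copies of $X$.

For $\beta>1$, the class $\mathcal F(\beta,L)$ is defined by three conditions:

- the density of $T$ lies between $1/L$ and $L$;
- $|\Phi(t)-\Phi(t')|\ge|t-t'|/L$ for all $t,t'$;
- the derivatives of $\Phi$ of order less than $\beta$ are bounded by $L$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $L$.

A *smooth model* is a fixed member of such a class in which $\Phi$ is $C^\infty$ on a neighborhood of the cube.

The performance measure is the expected test log-likelihood $ALL(\hat f)=E\log\hat f(X)$. By the *exponent* of $\hat f$ we mean the coefficient of $\log n$ in it.

Let $e_j(t)$ be the least $r$ such that the derivatives $\partial^\nu\Phi(t)$, $1\le|\nu|\le r$, span at least $j$ dimensions, and $e_j(t)=\infty$ if there is none. Thus $e_1=\dots=e_m=1$. Counting derivatives gives
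$$e_j(t)\ge\bar e_j:=\min\Big\{r:\tbinom{m+r}m-1\ge j\Big\}.$$
For curves, $\bar e_j=j$. Define
$$\Lambda_t(\lambda)=\frac1m\sum_{j=m+1}^d\min(e_j(t),\lambda),\qquad\Lambda(\lambda)=E\Lambda_T(\lambda),\qquad\bar\Lambda(\lambda)=\frac1m\sum_{j=m+1}^d\min(\bar e_j,\lambda).$$
These quantities involve only derivatives of order less than $\lambda$, and $\Lambda\ge\bar\Lambda$.

## 3 Competing Estimators

We compare $f^{WN}$ with three families.

1. **Spherical mixtures** are mixtures of $n^{1+o(1)}$ spherical Gaussians. They include Parzen windows, with a common width or with one width per data point.

2. **Quasi-concave mixtures** are mixtures of $n^{1+o(1)}$ densities $q_l$ whose sets $\{q_l>y\}$ are all convex. They include Manifold Parzen windows [15], and mixtures of that many factor analyzers, Student densities or log-concave densities.

3. **Arbitrary estimators** are probability densities computed from $D$.

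In the first two families, the weights and components may be chosen with knowledge of the true density $f$.

The benchmark is $f$ itself. The lower Lipschitz bound on $\Phi$ gives $f=O(\tau^{m-d})$. Integrating over parameters within $\tau$ of $T$ gives $f(X)\ge c\tau^{m-d}e^{-|\xi|^2}$. Hence
$$ALL(f)=\frac{(d-m)b}m\log n+O(1),\tag1$$
and $ALL(f)-ALL(\hat f)$ is the Kullback–Leibler risk of $\hat f$.

## 4 Asymptotic Log-Likelihood Analysis

Throughout, $n$ is large. The sign $\lesssim$ hides a constant, and $\lessapprox$ also hides a fixed power of $\log n$. Constants may depend on $d$. We write $|K|$ for the volume of a set, and
$$\varphi_x=\mathcal N(\,\cdot\,;\mu(x),C(x)),\qquad\Delta_x(y)=(y-\mu(x))'C(x)^{-1}(y-\mu(x)).$$

The first two lemmas are deterministic. They assume that the data are distinct and lie in the ball $B(0,R)$, and that $\alpha,\gamma\in[n^{-A},n^A]$, for constants $R$ and $A$. Call $x\notin D$ *regular* if $\min_iH_i(x)\le\log^3n$ or $r_2(x)\ge(1+1/\log n)r_1(x)$.

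**Lemma 1.** *If $x$ is regular and $|y-x|\le r_1(x)/\log^5n$, then*
$$|\log g(y)-\log\varphi_x(y)|\le\frac{1+\Delta_x(y)}{\log n}.$$
*In particular, both $g(y)$ and $\varphi_x(y)$ are at most $(\det C(x))^{-1/2}e^{1-\Delta_x(y)/4}$.*

**Proof**

The functions $|x-x_i|$ and $r_k(x)$ are 1-Lipschitz and at least $r_1(x)$. So $|H_i(y)/H_i(x)-1|\le5\log^{-5}n$.

Suppose that $\min_iH_i(x)\le\log^3n$. Those $H_i(x)$ that are at most $2\log^3n$ change by $O(\log^{-2}n)$. All other points have weight at most $e^{-\log^2n}$ at both $x$ and $y$.

Otherwise, the gap between $r_1$ and $r_2$ makes every other $H_i$ exceed that of the nearest neighbor by $\log^2n$, at both $x$ and $y$. In either case,
$$|w_i(y)-w_i(x)|\lesssim w_i(x)\log^{-2}n+ne^{-\log^2n}.$$

On affine functions $\ell(z)=c+\zeta'z$, define the quadratic form
$$G_x(\ell)=\sum_iw_i(x)\ell(x_i)^2+\gamma^2|\zeta|^2=\ell(\mu(x))^2+\zeta'C(x)\zeta.$$
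Since $\ell(x_i)^2\le(2+8R^2/\gamma^2)G_x(\ell)$, we get $|G_y(\ell)-G_x(\ell)|\lesssim G_x(\ell)\log^{-2}n$. Now
$$\det G_x=\det C(x),\qquad1+\Delta_x(z)=\sup_{\ell\ne0}\frac{\ell(z)^2}{G_x(\ell)}.$$
Both quantities therefore change by a factor $1+O(\log^{-2}n)$ when $x$ is replaced by $y$. Taking $z=y$ proves the claim.

*Q.E.D.*

**Lemma 2.** *There is a constant $B$ such that $Z\ge n^{-B}$. If $\alpha$ is fixed and $\gamma\le1$, then $Z\lessapprox n$.*

**Proof**

Write $r=r_k(x)$ and $u_i=|x-x_i|/r$. Some $u_l$ is at most 1, so $w_i\le\min(1,e^{(1-u_i^2)/2\alpha^2})$, and hence $w_i(1+u_i)^3\lesssim(1+\alpha)^3$. Almost everywhere,
$$\nabla\mu=-\sum_iw_i(x_i-\mu)\nabla H_i',\qquad|\nabla H_i|\le\frac{u_i(1+u_i)}{\alpha^2r},\qquad|x_i-\mu|\le r\Big(u_i+\sum_lw_lu_l\Big).$$
So $\mu$ is Lipschitz with constant $n^{O(1)}$. Where $r=0$, it extends continuously by $\mu(x)=x$.

By Brouwer's theorem, $\mu$ has a fixed point in $B(0,R)$. On a ball of radius $n^{-O(1)}$ around that point, $|\mu(y)-y|\le\gamma$, so $g(y)\ge n^{-O(1)}$. This proves the lower bound.

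If $\alpha$ is fixed, every $x\notin D$ is regular, because $\min_iH_i\le1/2\alpha^2$. By Lemma 1, the integral of $g$ over $B(x,r_1(x)/\log^5n)$ is $O(1)$. A maximal separated subset shows that each shell $\{\rho\le r_1\le2\rho\}$ is covered by $O(n\log^{5d}n)$ such balls. The set $\{\gamma\le r_1\le n\}$ is covered by $O(\log n)$ shells.

It remains to treat $\{r_1<\gamma\}$ and $\{r_1>n\}$. We have
$$g(x)\le\gamma^{-d}\exp\Big(-\frac{(|x|-R)_+^2}{2(R^2+1)}\Big).\tag2$$
The first set has volume $O(n\gamma^d)$ and contributes $O(n)$. The second contributes $o(1)$.

*Q.E.D.*

The next lemma removes the noise. A *box* is a rectangular parallelepiped with any orientation.

**Lemma 3.** *For every convex $K$ with $0<|K|<\infty$, there is a box $P$ with sides $a_1\ge\dots\ge a_d\ge\tau$ such that, for every Borel set $V$,*
$$\Pr(T\in V,\ |\xi|\le\log n,\ X\in K)\le\Pr(T\in V,\ \Phi(T)\in P)\,\min\Big(1,\ O(\log^dn)\frac{|K|}{|P|}\Big).$$

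**Proof**

By John's ellipsoid theorem, $K$ lies in a box with sides $c_1\ge\dots\ge c_d$ and $\prod c_j\lesssim|K|$. Let $P$ be the concentric box with sides $a_j=c_j+2\tau\log n$. The event on the left forces $\Phi(T)\in P$.

Given $T$, the coordinates of $X$ along the axes of $P$ are independent, with densities at most $1/\tau$. So $X$ falls in the smaller box with probability at most $\prod\min(1,c_j/\tau)$. Finally, $\min(1,c_j/\tau)\le3(c_j/a_j)\log n$.

*Q.E.D.*

We bound boxes from below with the following observation. If $j$ vectors each have coordinate at most $Ma_i$ in absolute value along the $i^{th}$ axis of $P$, for every $i$, then expanding the minors gives
$$|z_1\wedge\dots\wedge z_j|\lesssim M^ja_1\cdots a_j.\tag3$$

Mixtures may use elongated pieces of the manifold, so they call for an affine invariant. Let $Q_j=\bar e_1+\dots+\bar e_j$. Let $\mathcal I_j$ be the family of sets of $j$ nonzero multi-indices that contain all those of order less than $\bar e_j$ and none of order greater than $\bar e_j$. Put
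$$\omega_j(\Phi,t)^2=\sum_{I\in\mathcal I_j}\Big|\bigwedge_{\nu\in I}\frac{\partial^\nu\Phi(t)}{\sqrt{\nu!}}\Big|^2,\qquad\kappa_j(t)=\inf_{|\det M|=1}\omega_j\big(\Phi(t+M\,\cdot\,),0\big).$$
Call $\Phi$ *generic* if $\kappa_d(t)>0$ for almost every $t$. For a curve, this says that $\det(\Phi',\dots,\Phi^{(d)})\ne0$ almost everywhere.

Where $\kappa_d(t)>0$, we have $e_j(t)=\bar e_j$ for all $j$. We also have $\kappa_j(t)>0$ for every $j<d$ with $\bar e_j<\bar e_{j+1}$. Indeed, for such $j$ the family $\mathcal I_j$ has a single member, and $M$ multiplies its wedge by a power of $\det M$.

**Lemma 4.** *For every smooth $\Phi$, and almost every polynomial map $\Pi$ of degree at most $r=\bar e_d$, the map $\Phi+\Pi$ is generic.*

**Proof**

Let $\mathcal H$ be the space of forms of degree $r$, with orthonormal basis $t^\nu/\sqrt{\nu!}$. Let $l$ be the number of $j\le d$ with $\bar e_j=r$. The determinants that define $\omega_d$ are the coordinates of a vector $v\in\bigwedge^l\mathcal H$. This vector is polynomial in the derivatives of $\Phi$ at $t$, and changes of variable in $SL_m$ act on it by the natural representation.

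It suffices to find a homogeneous $SL_m$-invariant polynomial of positive degree that is nonzero at one such $v$. Then $\kappa_d>0$ wherever that polynomial is nonzero, which holds outside a null set of values of the derivatives. Fubini's theorem gives the lemma.

By the Kempf–Ness theorem [10], such an invariant exists if $v\ne0$ is a critical point of the norm on its $SL_m(\mathbf C)$-orbit. Take the map whose coordinates are the nonconstant monomials of degree less than $r$, together with orthonormal $p_1,\dots,p_l\in\mathcal H$. At $t=0$, the vector $v$ is a nonzero multiple of $p_1\wedge\dots\wedge p_l$. Multiplication by $t_a$ is adjoint to $\partial_a$. So $v$ is critical when the matrix
$$\Big(\sum_i\langle\partial_ap_i,\partial_{a'}p_i\rangle\Big)_{a,a'}$$
is a multiple of the identity.

Choose the $p_i$ in two steps. First take basis monomials that are not pure powers, in whole orbits under cyclic shifts of the variables, until $l'\le m$ polynomials remain to be chosen. Then take $\sum_aW_{ia}t_a^r/\sqrt{r!}$, where the $l'\times m$ matrix $W$ has orthonormal rows and columns of equal length. Such a $W$ exists because, by the Schur–Horn theorem, some orthogonal projection of rank $l'$ has constant diagonal.

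Since $r\ge2$, every $p_i$ contributes zero off the diagonal. Each orbit contributes a constant diagonal, and so does the last group.

*Q.E.D.*

We use the Yomdin–Gromov algebraic lemma [8, 5] in the following form. A semialgebraic subset of a fixed cube, of dimension at most $m$, is a union of images of $C^S$ maps defined on $(0,1)^m$, all of whose derivatives of orders $1$ to $S$ are bounded by 1. The number of maps is bounded in terms of $S$, the cube, and the number and degrees of the defining polynomials.

**Lemma 5.** *Fix a smooth model, an integer $S\ge\bar e_d$, and a Borel set $U$ on which $\kappa_j$ is bounded away from zero. If a box $P$ has sides $a_1\ge\dots\ge a_d\ge\tau$, and $\delta=\Pr(T\in U,\ \Phi(T)\in P)$, then*
$$a_1\cdots a_j\gtrsim(\delta\tau^{m/S})^{Q_j/m}.$$

**Proof**

Assume $\delta>0$. Let $\Theta$ be an affine map taking $P$ onto the unit cube. Split $[0,1]^m$ into $O(\tau^{-m/S})$ cubes $t_0+\rho[0,1]^m$ with $\rho^S\le\tau$. On each of them, the derivatives of order $S$ of $z\mapsto\Theta\Phi(t_0+\rho z)$ are $O(1)$. This map is therefore a polynomial $\Pi$ of degree less than $S$ plus a remainder bounded in $C^S$.

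Apply the algebraic lemma to
$$\{(z,\Pi(z)):z\in[0,1]^m,\ |\Pi(z)|\le c_0\},$$
with $c_0$ a large constant. Over all the cubes, we obtain $O(\tau^{-m/S})$ maps $\psi:(0,1)^m\to[0,1]^m$ whose images cover $\Phi^{-1}(P)$. By the chain rule, each $\Theta\circ\Phi\circ\psi$ is bounded in $C^S$. So (3) gives
$$\omega_j(\Phi\circ\psi,u)\lesssim a_1\cdots a_j\quad\text{for all }u.$$

By the area formula, there are $\psi$ and $u$ such that $t=\psi(u)\in U$ and $M=\nabla\psi(u)$ satisfies $|\det M|\gtrsim\delta\tau^{m/S}$. The derivative $\partial^\nu(\Phi\circ\psi)(u)$ differs from $\partial^\nu[\Phi(t+M\,\cdot\,)](0)$ by a combination of lower order derivatives of the latter map. These corrections do not change the wedges indexed by $\mathcal I_j$. By homogeneity,
$$\omega_j(\Phi\circ\psi,u)=\omega_j\big(\Phi(t+M\,\cdot\,),0\big)\ge\kappa_j(t)|\det M|^{Q_j/m}.$$

*Q.E.D.*

We now turn to the main results, starting with what the estimator achieves.

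**Theorem 1.** *Fix $\alpha>0$ and let $\lambda=\min(b,\beta)$. Take $k=\lceil\log^{2m}n\rceil$ and $\gamma=(k/n)^{\lambda/m}$. Then, uniformly over $\mathcal F(\beta,L)$,*
$$ALL(f^{WN})\ge\Lambda(\lambda)\log n-O(\log\log n).$$
*For a smooth model, this holds with $\lambda=b$.*

**Proof**

Let $h=(k/n)^{1/m}$, so that $\tau\log n\le\gamma=h^\lambda=o(h)$. Split $[0,1]^m$ into cells of side $(1+o(1))\eta h$, with $\eta$ a small constant. Consider the event that $|\xi|$ and all $|\xi_i|$ are at most $\log n$, and that every cell holds between $\eta^mk/4L$ and $2L\eta^mk$ of the $T_i$. By Chernoff bounds, it fails with probability at most $e^{-c\log^2n}$. We first work on this event, with $w_i$, $\mu$ and $C$ evaluated at $X$.

*Weights.* Put $v_i=(T_i-T)/h$. Points within $\eta h$ of $X$ have $|v_i|\le2L\eta$, and there are fewer than $k$ of them if $\eta$ is small. At least $k$ points lie within $O(h)$ of $X$. So $r_k(X)\asymp h$, and
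$$e^{-c'|v_i|^2}\lesssim e^{-H_i}\lesssim e^{-c|v_i|^2}.$$
Summing over cells gives
$$\sum_iw_i(1+|v_i|)^{2\lambda}\lesssim1,\qquad w_i\gtrsim1/k\ \text{ when }|v_i|\le\sqrt m.\tag4$$

*Determinant.* Taylor's formula gives
$$x_i-X=\sum_{1\le|\nu|<\lambda}\frac{\partial^\nu\Phi(T)}{\nu!}h^{|\nu|}v_i^\nu+\rho_i,\qquad|\rho_i|\lesssim\gamma(1+|v_i|)^\lambda.\tag5$$
Let $e=\min(e_j(T),\lambda)$. The derivatives of order less than $e$ span at most $j-1$ dimensions. For a unit vector $\zeta$ orthogonal to them, (4) and (5) give
$$\zeta'C\zeta\le\sum_iw_i(\zeta'(x_i-X))^2+\gamma^2\lesssim h^{2e}.$$
By the Courant–Fischer theorem, the $j^{th}$ largest eigenvalue of $C$ is $O(h^{2e})$. Thus
$$(\det C)^{-1/2}\gtrsim(n/k)^{1+\Lambda_T(\lambda)}.$$

*Mahalanobis distance.* Fix nodes in $(0,1)^m$ at which interpolation by polynomials of degree less than $\lambda$ is uniquely solvable. Small perturbations of the nodes keep this property, with bounded Lagrange coefficients at 0. Reflect the nodes so that $T+h\cdot(\text{nodes})$ lies inside the parameter cube. For small $\eta$, the neighborhood of each node contains $\gtrsim k$ of the $v_i$.

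Average the Lagrange coefficients over $\gtrsim k$ disjoint selections. This gives numbers $c_i=O(1/k)$, with $O(k)$ of them nonzero and supported on $|v_i|\le\sqrt m$, such that $\sum c_ip(v_i)=p(0)$ whenever $\deg p<\lambda$. By (5),
$$X-\mu=\sum_ic_i(x_i-\mu)-\sum_ic_i\rho_i.$$
By (4), $\sum c_i^2/w_i\lesssim1$. The Cauchy–Schwarz inequality now gives $(\zeta'(X-\mu))^2\lesssim\zeta'C\zeta$ for every $\zeta$, that is, $\Delta_X(X)\lesssim1$.

Combining these bounds with $Z\lessapprox n$ from Lemma 2,
$$\log f^{WN}(X)\ge\Lambda_T(\lambda)\log n-O(\log\log n).$$

*The exceptional event.* Let $R=1+\max(|X|,|x_1|,\dots,|x_n|)$. We always have $\gamma^2I\preceq C\preceq R^2I$, and (2) gives $Z\lesssim(R/\gamma)^d$. So $-\log f^{WN}(X)\lesssim R^2/\gamma^2$. The second moment of this bound is $n^{O(1)}$. By Cauchy–Schwarz, the exceptional event costs $o(1)$.

*Q.E.D.*

For the two impossibility results, it is enough to prove that
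$$\Pr\big(\hat f(X)>n^{\Lambda_T(b)+\epsilon}\big)\to0\quad\text{for every }\epsilon>0.\tag6$$
Indeed, any probability density $\hat f$ chosen independently of the test point satisfies $E\hat f(X)\le\sup f\le\tau^{-d}$. By Markov's inequality, the positive part of $\log\hat f(X)/\log n$ is uniformly integrable. So (6) implies $ALL(\hat f)\le(\Lambda(b)+o(1))\log n$.

**Theorem 2.** *Fix a smooth model and a constant $A$. Let $k\in\{1,\dots,n\}$ and $\alpha,\gamma\in[n^{-A},n^A]$ be chosen in any way that does not use the test point. Then*
$$ALL(f^{WN})\le(\Lambda(b)+o(1))\log n.$$

**Proof**

*Typical test points.* Let $\mathcal A$ be the event that all noise vectors $\xi,\xi_i$ have norm at most $\log n$, that $r_1(X)\ge n^{-1/m}/\log n$, and that $r_2(X)\ge(1+1/\log n)r_1(X)$. We claim that $\Pr(\mathcal A)\to1$.

A ball of radius $a$ has probability $O(a^m)$, which settles the condition on $r_1$. For the last condition, note that $n^{1/m}r_1(X)$ is bounded in probability. Points at distance $O(n^{-1/m})$ satisfy
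$$|x_i-X|=|\nabla\Phi(T)(T_i-T)|+o(n^{-1/m}).$$
A near tie therefore requires two indices for which these linearized distances are $O(n^{-1/m})$ and differ by $o(n^{-1/m})$. The expected number of such pairs is $n^2\cdot O(1/n)\cdot o(1/n)=o(1)$.

*Reduction.* The parameter cube is a countable union of Borel sets $U$ of the following kind. The numbers $\min(e_i(t),b)$ are constant on $U$, and exactly $j$ of them are less than $b$. Moreover, there are multi-indices with $|\nu_i|=e_i$ such that
$$|\partial^{\nu_1}\Phi\wedge\dots\wedge\partial^{\nu_j}\Phi|\gtrsim1\quad\text{on }U.$$
It suffices to prove (6) on $\mathcal A\cap\{T\in U\}$ for one such $U$. Write $\Lambda_U$ for the value of $\Lambda_t(b)$ there, and put $y=n^{\Lambda_U+\epsilon}$. Condition on the training sample and the hyper-parameters.

*Convex pieces.* Split $[0,1]^m$ into cubes $J$ of side $s\asymp n^{-1/m}/\log^7n$. Since $b>1$, we have $\tau\log n\le s$. For each $J$, choose a value $x_J$ that $X$ can take on $\mathcal A\cap\{T\in J\}$, if there is one. All such values lie in a ball $B_J$ of radius $O(s)$ around $x_J$. Lemma 1 applies throughout $B_J$. By the lower Lipschitz bound, these balls have bounded overlap.

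If $g$ or $\varphi_{x_J}$ is at least $n^{-B-1}$ at a point of $B_J$, then Lemma 1 gives $\Delta_{x_J}=O(\log n)$ at that point. The two functions then agree there within a constant factor $c_1$. Since $Z\ge n^{-B}$, the convex set
$$K_J=B_J\cap\{\varphi_{x_J}\ge Zy/c_1\}$$
satisfies
$$B_J\cap\{f^{WN}>y\}\subset K_J\subset\{f^{WN}\ge y/c_1^2\}.$$
As $f^{WN}$ integrates to 1,
$$\sum_J|K_J|\lesssim1/y.\tag7$$

*The probability of one piece.* Pieces of volume zero have probability zero. For the others, take the box $P$ of Lemma 3, and let $Y=\{t\in U\cap J:\Phi(t)\in P\}$. The cubes with $|Y|<|J|/\log n$ contribute $O(1/\log n)$ in total.

For any other cube, choose $t\in Y$. The Taylor polynomial $\Pi$ of $\Phi$ at $t$, of degree $\lceil b\rceil-1$, is within $\tau$ of $\Phi$ on $J$. So the coordinate of $\Pi-\Phi(t)$ along the $i^{th}$ axis of $P$ is at most $2a_i$ in absolute value on $Y$. The Remez inequality [4] states that
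$$\sup_J|p|\le(4m|J|/|Y|)^{\deg p}\sup_Y|p|$$
for every polynomial $p$. By equivalence of norms on polynomials, the $i^{th}$ coordinate of $s^{|\nu|}\partial^\nu\Phi(t)$ is therefore $\lessapprox a_i$ for $1\le|\nu|<b$.

Now (3) gives $a_1\cdots a_j\gtrapprox s^{e_1+\dots+e_j}$. The remaining sides are at least $\tau$, so $|P|\gtrapprox n^{-1-\Lambda_U}$. Since $\Pr(T\in J)\le1/n$, Lemma 3 bounds the contribution of $J$ by $\lessapprox n^{\Lambda_U}|K_J|$. By (7), these contributions sum to $\lessapprox n^{-\epsilon}$.

*Q.E.D.*

**Theorem 3.** *In a generic smooth model, every sequence of quasi-concave mixtures $q$, with $n^{1+o(1)}$ components, satisfies*
$$ALL(q)\le(\bar\Lambda(b)+o(1))\log n,$$
*and $\bar\Lambda(b)=\Lambda(b)$. In every smooth model, spherical mixtures satisfy $ALL(q)\le\big(\frac{d-m}m+o(1)\big)\log n$.*

**Proof**

Let $j$ be the number of indices $i\le d$ with $\bar e_i<b$. Then $j\ge m$, and either $j=d$ or $\bar e_j<\bar e_{j+1}$. So $\kappa_j>0$ almost everywhere, and it suffices to prove (6) on $\{T\in U\}$ for $U=\{\kappa_j\ge c\}$. Write
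$$\pi(K)=\Pr(T\in U,\ |\xi|\le\log n,\ X\in K).$$

Fix $\epsilon>0$, set $\delta_0=n^{-1-\epsilon}$, and take $S\ge\max(\bar e_d,1/\epsilon)$. For a convex $K$, let $P$ be the box of Lemma 3 and let $\delta$ be as in Lemma 5. If $\delta>\delta_0$, then, since $Q_j\ge m$,
$$|P|/\delta\gtrsim\delta_0^{Q_j/m-1}\,\tau^{Q_j/S}\,\tau^{d-j}\ge n^{-\bar\Lambda(b)-O(\epsilon)}.$$
By Lemma 3, every convex $K$ therefore satisfies
$$\pi(K)\le\delta_0\quad\text{or}\quad\pi(K)\le M|K|,\qquad M=n^{\bar\Lambda(b)+O(\epsilon)}.\tag8$$

Condition on $q=\sum_{l\le N}p_lq_l$, and put $y_l=\inf\{y\ge0:\pi(q_l>y)\le\delta_0\}$. Then $\pi(q_l>y_l)\le\delta_0$. By (8),
$$\int\min(q_l,y_l)\,d\pi=\int_0^{y_l}\pi(q_l>y)\,dy\le M\int_0^\infty|\{q_l>y\}|\,dy=M.$$
Outside the sets $\{q_l>y_l\}$, we have $q=\sum p_l\min(q_l,y_l)$. Markov's inequality gives
$$\pi(q>Mn^\epsilon)\le N\delta_0+n^{-\epsilon}\to0.$$
As $\epsilon$ is arbitrary, (6) follows.

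For spherical mixtures, (8) is needed only for balls, and we take $U=[0,1]^m$. A ball of radius $a$ has probability $O(a^m)$, so (8) holds with $M=O(\delta_0^{1-d/m})$. The rest of the argument is unchanged, with $(d-m)/m$ in place of $\Lambda_T(b)$.

*Q.E.D.*

When $b>2$, we have $\bar\Lambda(b)<(d-m)b/m$, because $\bar e_{m+1}=2$. In a generic smooth model, the proof then shows that $q(X)/f(X)\to0$ in probability. So the total variation distance between $f$ and any such mixture tends to 1.

**Theorem 4.** *Let $\lambda=\min(b,\beta)$, and let $L$ be large enough in terms of $m,d,\beta$. Over arbitrary estimators,*
$$\sup_{\hat f}\ \inf_{\mathcal F(\beta,L)}ALL(\hat f)=\frac{(d-m)\lambda}m\log n+O(\log\log n).$$
*The exponent of the estimator in Theorem 1 falls short of this one by at most*
$$\frac1m\sum_{j=m+1}^d(\lambda-\bar e_j)_+\ \le\ \frac1m\sum_{r\ge2}\binom{m+r-1}r(\lambda-r)_+.\tag9$$
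*The right side does not depend on $d$, and it vanishes for $\lambda\le2$. If $b\le\beta$, the shortfall on the left is attained.*

**Proof**

*An optimal estimator.* Let $\varepsilon=n^{-\lambda/m}\ge\tau$. The admissible maps have an $\varepsilon$-net in the uniform norm of log-cardinality $O(\varepsilon^{-m/\beta})=O(n)$ [11]. To each $\tilde\Phi$ in the net, associate the density $q$ of $\tilde\Phi(T')+\varepsilon\xi'$, with $T'$ uniform and $\xi'$ standard normal. For $\tilde\Phi$ within $\varepsilon$ of $\Phi$, we have $q(X)\gtrsim\varepsilon^{m-d}e^{-|\xi|^2}$.

For any $N$ fixed densities, the progressive mixture estimator [16] satisfies
$$ALL(\hat f)\ge\max_qALL(q)-\frac{\log N}{n+1}.$$
This gives the claimed value, up to $O(1)$.

*No estimator is better.* Take $T$ uniform, and split $[0,1]^m$ into cubes $J=t_J+s[0,1]^m$ with $s\asymp(n\log n)^{-1/m}$. On $J$, let
$$\Phi(t)=\Big(t,\ s^\beta\chi\Big(\frac{t-t_J}s\Big)\theta_J\Big),\qquad\chi(u)=\prod_i\big(u_i(1-u_i)\big)^{\lceil\beta\rceil},$$
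where the $\theta_J$ are independent and uniform on $[0,1]^{d-m}$. These models belong to $\mathcal F(\beta,L)$.

Averaged over the $\theta_J$, the quantity $ALL(\hat f)$ is at most minus the conditional differential entropy of $X$ given $D$. The first $m$ coordinates of $X$ are independent of $D$ and have entropy at least 0. For the other coordinates, condition also on the first $m$ coordinates, on $T$ and on all the $T_i$. The noise ensures that the remaining entropy is at least $(d-m)\log\tau$. This settles the case $b\le\beta$.

For $b>\beta$, note that the cube containing $T$ contains no $T_i$ with probability $1-O(1/\log n)$. In that case $\theta_J$ is still uniform, and the remaining entropy is at least $(d-m)\log(s^\beta\chi)$. Since $\log\chi$ is integrable, the total entropy is at least $(d-m)\beta\log s-O(1)$, as required.

*The shortfall.* The bound (9) follows from Theorem 1 and $\Lambda\ge\bar\Lambda$, since at most $\binom{m+r-1}r$ indices have $\bar e_j=r$. By Lemma 4, a small perturbation of the flat embedding gives a generic smooth member of the class. When $b\le\beta$, Theorem 2 shows that this member attains the shortfall.

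*Q.E.D.*

## 5 Examples

Table 1 evaluates the theorems at $b=4$. The entries are exponents, not measurements.

Table 1: Coefficient of $\log n$ in the expected test log-likelihood, for noise of size $n^{-4/m}$.

| Manifold | $m$ | $d$ | Spherical mixtures | Best $f^{WN}$ | Quasi-concave mixtures | True density |
|---|---|---|---|---|---|---|
| Spiral of [14] | 1 | 2 | $\le1$ | 2 | $\le2$ | 4 |
| Generic curve | 1 | 10 | $\le9$ | 33 | $\le33$ | 36 |
| Generic curve | 1 | 100 | $\le99$ | 393 | $\le393$ | 396 |
| Generic surface | 2 | 100 | $\le49$ | 191 | $\le191$ | 196 |
| Cylinder $(t_1,t_2,t_1^2)$ | 2 | 3 | $\le1/2$ | 1 | 2 | 2 |

For generic curves, the Kullback–Leibler risk of the best $f^{WN}$ is $(3+o(1))\log n$ in every fixed dimension $d\ge3$. That of Parzen windows is at least $(3(d-1)-o(1))\log n$. A planar experiment cannot show the higher order effect, since a plane curve has no principal width beyond $h^2$.

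The last row shows that Theorem 3 needs genericity. Take $T$ uniform, and cut the cylinder into $n$ strips of width $1/n$ in $t_1$. Give each strip weight $1/n$ and an aligned Gaussian with standard deviations $1$, $n^{-1}$ and $n^{-2}$. This mixture has log-likelihood at least $2\log n-O(1)$. By Theorem 2, the spherical neighborhoods of $f^{WN}$ reach only half of that exponent.

## 6 Conclusions

For smooth embedded cubes with noise polynomially below the sample spacing, Theorems 1 and 2 give the exact log-likelihood exponent of the locally weighted full covariance Gaussian, over hyper-parameters in a polynomial range. On generic manifolds, mixtures of $n^{1+o(1)}$ quasi-concave densities cannot improve it. Unrestricted estimators can improve it when $b>2$, but only by an amount bounded independently of the ambient dimension.

These statements concern the leading term with $d$ fixed, and the lower order terms may depend on $d$. We have not treated the two other variants in [14], which fix the kernel width or set $\mu(x)=x$.
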